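# Minimax Learning of Treatment Priorities and the Shape of the Prescriptive Effect Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the prescriptive effect curve (AUPEC) of Imai and Li measures how well a priority list allocates a treatment across all budgets. We determine how much of this area must be lost when the list is learned from a randomized experiment with $n$ units. The benchmark is the best rule in a class of VC dimension $d$, chosen separately at each budget. Its values trace a concave curve, which we call the frontier. We show that the local minimax regret equals an explicit functional of the frontier, up to universal constants and without logarithmic factors. One algorithm attains this bound for every frontier. The class may be arbitrarily misspecified, and neither smoothness nor a margin condition is imposed on the conditional average treatment effect. If the frontier has curvature at least $\kappa$, the minimax regret is of order $\min\{(d/n)^{1/2},\kappa^{-1/3}(d/n)^{2/3}\}$. This improvement on the root-$n$ rate is impossible at a single budget. It is also impossible for any method that selects its rules from the class, including empirical welfare maximization. The sharp bound uses the covariate distribution of the target population. We also give an explicit algorithm that does not use it and loses only a logarithmic factor.

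## 1 Introduction

When a treatment is scarce, an individualized treatment rule (ITR) usually takes the form of a priority list. Patients, students or households are sorted by a score and treated in that order until the budget runs out. Imai and Li (2023) showed how to evaluate such a list with a randomized experiment. Their population average prescriptive effect (PAPE) is the gain over a lottery with the same budget, and their AUPEC is the average of this gain over budgets. They suggested using these metrics to tune learning algorithms. They also found, in one application, that a learned list did worse than the lottery.

In this paper, we ask how large an AUPEC can be learned from an experiment without modeling assumptions. We compare the learned list with an oracle who knows the population and picks the best rule in a class $\Pi$ at each budget. The standard answer in policy learning is a regret of order $\sqrt{d/n}$, where $d$ is the VC dimension of $\Pi$. The standard route to faster uniform rates assumes that $\Pi$ contains the optimal rule and that few units have treatment effects near the cutoff.

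We show that for the AUPEC the rate is determined by the oracle's own prescriptive effect curve. We define a functional of this curve whose order lies between $(d/n)^{2/3}$ and $(d/n)^{1/2}$. A single algorithm has expected regret at most a constant times this functional in every population (Theorem 1). Near every curve, no algorithm does better, even if $\Pi$ is correctly specified (Theorem 2). Thus, misspecification does not change the order of the minimax regret. In particular, strictly diminishing returns to the budget give the rate $(d/n)^{2/3}$.

Two features of the problem are essential (Theorem 3). At one fixed budget, the rate remains $\sqrt{d/n}$ even under diminishing returns, so the improvement comes from averaging over budgets. The rate also remains $\sqrt{d/n}$ for every method that chooses its rules from $\Pi$. Hence, selecting the score with the largest estimated AUPEC is polynomially suboptimal.

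Finally, we give an explicit algorithm that uses only the experimental data (Theorem 4). Under diminishing returns, it attains the faster rate at most budgets individually. The improvement is therefore not a result of gains at some budgets cancelling losses at others.

**Relevant Literature.** Kitagawa and Tetenov (2018) established the minimax rate $\sqrt{d/n}$ for treatment choice, and Athey and Wager (2021) extended it to observational data. Under correct specification and a margin condition with exponent one, Kitagawa and Tetenov obtain the rate $(d/n)^{2/3}$, building on classification theory (Massart and Nédélec, 2006). Clémençon, Lugosi and Vayatis (2008) observed that such conditions become mild when the criterion is an area under a curve. Their fast rates are relative to the optimal ranking and involve the approximation error of the class. Casacuberta and Hardt (2026) obtain fast allocation rates for finitely many groups with well-spread effects. Luedtke and Chambaz (2020) obtain regret of smaller order than $n^{-1/2}$ for a fixed population. Our bounds are uniform over populations, hold in finite samples, and contain no approximation error.

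Another literature constructs one predictor that serves many decision problems, using multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Hu et al. (2023) allow constraints such as budgets. The sample-optimal results in this area give the root-$n$ rate, up to logarithms, for the worst decision problem (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026).

We borrow several ideas. Bousquet and Zhivotovskiy (2021) showed that a classifier that may leave its class, by abstaining, can attain fast rates under misspecification. Our passage from priors to worst-case guarantees resembles the minimax proof of calibration (Hart, 2022). The forecasting step of Algorithm 1 is a known technique (Vovk, Takemura and Shafer, 2005; Foster and Hart, 2021), and its bias guarantee is of the type proved by Noarov et al. (2023). To our knowledge, the characterization of regret by the shape of the frontier is new, as are the two impossibility results of Theorem 3.

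## 2 Performance Metrics

In this section, we define the regret of a priority list and the functional that governs it. Throughout, $c$ and $C$ denote positive universal constants whose values may change from line to line.

### 2.1 The Setup

Each unit has covariates $X$, potential outcomes $Y(1)$ and $Y(0)$, and a treatment indicator $T$. The conditional average treatment effect (CATE) is $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$, and $\bar\tau=\mathbb E\,\tau(X)$.

**Assumption 1 (Randomized Experiment).** The triples $(Y_i(1),Y_i(0),X_i)$, $i=1,\ldots,n$, are independent draws from a population $P$, with outcomes in $[0,1]$. Exactly $n/2$ units are treated by complete randomization, and we observe $(X_i,T_i,Y_i)$ with $Y_i=Y_i(T_i)$.

**Assumption 2 (Policy Class).** The class $\Pi$ of rules $f:\mathcal X\to\{0,1\}$ contains the two constant rules, satisfies the usual measurability conditions, and has VC dimension at most $d$, where $1\le d\le n/4$.

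We write $\bar\Pi$ for the convex hull of $\Pi$, whose members are lotteries over rules.

Our algorithms preprocess the data as follows. Pair the treated and control units in order of their indices, and keep one unit from each pair by a fair coin. For each retained unit, draw $\tilde Y\sim\mathrm{Bernoulli}(Y)$ and set $\psi=(2T-1)(2\tilde Y-1)$. This gives $n/2$ independent copies of $(X,\psi)$ with

$$\psi\in\{-1,1\},\qquad \mathbb E(\psi\mid X)=\tau(X). \tag{1}$$

### 2.2 The AUPEC Regret

A *score* $S\in[-1,1]$ is a possibly randomized function of $X$. Sort the population by decreasing score and break ties by an independent lottery. The position $\rho$ of a unit in this list is then uniform on $[0,1]$. At budget $p$, the list treats according to $g_p=\mathbf 1\{\rho\le p\}$, and we write $q_p$ for the cutoff score. The gain over treating nobody is

$$W(p)=\mathbb E\{g_p\,\tau(X)\}.$$

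The PAPE is $W(p)-p\bar\tau$, and the AUPEC is its integral over $p$. We use the version of the AUPEC in which the whole budget is spent, which Imai and Li show to be proportional to the Qini coefficient.

The *frontier* of $\Pi$ in the population $P$ is

$$U(p)=\sup\big\{\mathbb E[f(X)\tau(X)]:\ f\in\bar\Pi,\ \mathbb E f(X)=p\big\}.$$

We call a concave, 1-Lipschitz function on $[0,1]$ that vanishes at zero a *curve*. The frontier is a curve, because it is concave and satisfies $|U(p)|\le p$ and $|U(p)-\bar\tau|\le 1-p$. The *AUPEC regret* of a score is

$$R(S)=\int_0^1\{U(p)-W(p)\}\,dp. \tag{2}$$

The oracle's rules need not be nested across budgets, whereas the learner must produce one list. On the other hand, the learner's rules need not belong to $\bar\Pi$, so the regret can be negative. We say that $\Pi$ is *correctly specified* if, at every budget, it contains a rule that is optimal among all rules.

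### 2.3 The Complexity of a Curve

For a curve $U$ and an interval $J=[a,b]$ with $a<b$, define the drop in slope and the average curvature by

$$\delta_U(J)=U'(a+)-U'(b-),\qquad \kappa_U(J)=\delta_U(J)/|J|.$$

For $\lambda>0$, let

$$m_U(J)=\min\big\{|J|,\ (\lambda/\kappa_U(J)^2)^{1/3}\big\},\qquad m_U(p)=\sup_{J\ni p}m_U(J).$$

Roughly, $m_U(p)$ is the range of budgets near $p$ over which $U$ cannot be told from a straight line at noise level $\lambda$. The *complexity* of the curve is

$$\Omega_\lambda(U)=\int_0^1\sqrt{\lambda\,m_U(p)}\,dp. \tag{3}$$

For $\lambda\le1$, it lies between $2^{-1/3}\lambda^{2/3}$ and $\lambda^{1/2}$.

We say that $U$ is *$\kappa$-concave* if $U(p)+\kappa p^2/2$ is concave. This expresses diminishing returns to the budget. It implies $\kappa_U(J)\ge\kappa$ for all $J$, and hence

$$\Omega_\lambda(U)\le\min\{\lambda^{1/2},\ \kappa^{-1/3}\lambda^{2/3}\}. \tag{4}$$

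Table 1 shows that every exponent between $1/2$ and $2/3$ occurs. Its last three rows follow from $\kappa_U(J)\asymp(|p-1/2|+|J|)^\beta$ for $J\ni p$.

| Frontier | Order of $\Omega_\lambda(U)$ |
|---|---|
| Contains a straight segment | $\lambda^{1/2}$ |
| $-U''(p)=\lvert p-1/2\rvert^\beta$ with $\beta>3$ | $\lambda^{(\beta+3)/(2\beta+3)}$ |
| The same with $\beta=3$ | $\lambda^{2/3}\log(1/\lambda)$ |
| The same with $0\le\beta<3$ | $\lambda^{2/3}$ |

*Table 1: The Complexity of Some Fixed Frontiers as $\lambda\to0$.*

## 3 The Minimax Regret

We now show that the complexity determines the regret. In this section, $\lambda=d/n$, and the algorithm may use the covariate distribution $P_X$. This distribution is available when the policy maker holds records on the population to be ranked, and it is what defines the budget cutoffs. Section 4 removes this requirement.

### 3.1 Upper and Lower Bounds

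**Theorem 1 (Adaptive Upper Bound).** *Under Assumptions 1 and 2, there is a randomized algorithm, depending only on $\Pi$, $d$, $n$ and $P_X$, whose score $\hat S$ satisfies*

$$\mathbb E\,R(\hat S)\le C\,\Omega_{d/n}(U)$$

*in every population with covariate distribution $P_X$, where $U$ is the frontier of that population.*

Appendix A.2 contains the proof. The algorithm is not told the frontier.

The intuition is as follows. Suppose that the learner cannot order a fraction $m$ of the population near the cutoff. The oracle can exploit this to gain about $\sqrt{\lambda m}$. However, the learner's curve is then nearly straight over a range of $m$ budgets, while the frontier bends away from any line by about $\kappa m^2$. Unless $\kappa m^2\lesssim\sqrt{\lambda m}$, the learner is therefore above the frontier on most of this range. Balancing the two terms gives $m\asymp(\lambda/\kappa^2)^{1/3}$, as in (3).

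**Theorem 2 (Lower Bound near Every Curve).** *For $2\le d\le n/4$, there are a class of VC dimension at most $d$ and a covariate distribution with the following property. For every curve $U_0$ with slopes in $[-1/2,1/2]$, there is a curve $V$ with $\int_0^1|V-U_0|\le\Omega_\lambda(U_0)$ such that every algorithm has*

$$\mathbb E\,R(\hat S)\ge c\,\Omega_\lambda(U_0)$$

*in some correctly specified population whose frontier is exactly $V$. This holds even if the algorithm knows $V$ and may choose unrelated rules at different budgets.*

Appendix A.3 contains the proof. Some perturbation of $U_0$ is needed, since the lottery has zero regret when the frontier is exactly a line.

For a set $\mathcal U$ of curves, let $\mathcal R(\mathcal U)$ be the minimax expected regret over populations with frontier in $\mathcal U$, for the least favorable $P_X$ and class of VC dimension at most $d$.

**Corollary 1 (Minimax Regret).** *Let $2\le d\le n/4$. The following hold up to universal constants, whether or not the populations are required to be correctly specified.*

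*(a) For every curve $U_0$ with slopes in $[-1/2,1/2]$,*

$$\mathcal R\Big(\Big\{U:\int_0^1|U-U_0|\le\Omega_\lambda(U_0)\Big\}\Big)\asymp\Omega_\lambda(U_0).$$

*(b) For every $0<\kappa\le1$,*

$$\mathcal R(\{U: U\text{ is }\kappa\text{-concave}\})\asymp\min\Big\{\Big(\frac dn\Big)^{1/2},\ \kappa^{-1/3}\Big(\frac dn\Big)^{2/3}\Big\}.$$

The radius in part (a) is intrinsic. Lemma A2 shows that multiplying it by $r\ge1$ multiplies the regret by at most $Cr^{1/4}$. Thus, up to constants, $\Omega_\lambda(U_0)$ is the largest radius at which the regret is comparable to the radius.

### 3.2 Fixed Budgets and Rules Selected from the Class

Diminishing returns alone do not make policy learning easy, as the next result shows.

**Theorem 3 (Necessity of Averaging and of Leaving the Class).** *For $2\le d\le n/4$, there are a class $\Pi$ of VC dimension at most $d$ and a family of populations, with a common $P_X$ and a common $(1/10)$-concave frontier $U$, such that:*

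*(a) every algorithm has $U(1/2)-\mathbb E\,W(1/2)\ge c\sqrt{d/n}$ in some population of the family;*

*(b) every algorithm whose rule at each budget belongs to $\bar\Pi$ has expected AUPEC regret at least $c\sqrt{d/n}$ in some population of the family.*

Appendix A.4 contains the proof. On the same family, Theorem 1 gives regret at most $C(d/n)^{2/3}$.

Part (b) covers empirical welfare maximization at each budget, as well as randomization over its solutions. It also covers any selection among scores whose upper level sets lie in $\Pi$, even though one such score attains the whole frontier in our construction.

## 4 Learning from the Experimental Data Alone

The algorithm of Theorem 1 is obtained from the minimax theorem. We next give an explicit procedure that does not use $P_X$. It constructs a score that is nearly unbiased for the CATE wherever the list disagrees with a rule in $\Pi$. Let $M=\lfloor n/4\rfloor$ and $\mathcal G=\{-1,-1+1/n,\ldots,1\}$.

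**Algorithm 1 (Learning a Priority List).**

*Input:* the $n/2$ observations in (1) and the class $\Pi$.

1. Form $\Pi_0\subset\Pi$ from the constant rules and one rule for each pattern that $\Pi$ produces on $X_{M+1},\ldots,X_{n/2}$.
2. Let $\mathcal A$ consist of the functions $a(x,s)=h\{f(x)-\mathbf 1(s\in I)\}$, where $f\in\Pi_0$, $4h\in\mathcal G$, and $I$ is a possibly empty interval of $\mathcal G$. Give each function the weight $\omega_a=1$.
3. For $t=1,\ldots,M$, set $\Phi(x,s)=\sum_a\omega_a\,a(x,s)$ and define a distribution $\pi_t(x)$ on $\mathcal G$ by the first case that applies:
   - If $\Phi(x,1)\ge0$, put all mass at $1$.
   - If $\Phi(x,-1)\le0$, put all mass at $-1$.
   - Otherwise, take the first adjacent points $s<s'$ with $\Phi(x,s)>0\ge\Phi(x,s')$, and mix them so that $\Phi(x,\cdot)$ has mean zero.

   Then draw $s_t\sim\pi_t(X_t)$ and multiply each $\omega_a$ by $1+a(X_t,s_t)(\psi_t-s_t)$.

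*Output:* a new unit with covariates $x$ receives a score $S$ drawn from $M^{-1}\sum_t\pi_t(x)$.

**Theorem 4 (Guarantees without the Covariate Distribution).** *Suppose that Assumptions 1 and 2 hold and that $\lambda=\{d\log n+\log(1/\alpha)\}/n\le1$. With probability at least $1-\alpha$, the score of Algorithm 1 satisfies all of the following.*

*(a) For every $p\in(0,1)$ and $h\in(0,2]$,*

$$U(p)-W(p)\le C\lambda/h+h\Pr(|S-q_p|<h).$$

*(b) $R(S)\le C\,\Omega_\lambda(U)$.*

*(c) If $U$ is $\kappa$-concave, then for every $y>0$ the set $\{p:U(p)-W(p)>y\}$ has Lebesgue measure at most $C\lambda\kappa^{-1/2}y^{-3/2}$. Consequently,*

$$\int_0^1\{U(p)-W(p)\}_+\,dp\le C\kappa^{-1/3}\lambda^{2/3}.$$

Appendix A.5 contains the proof. Part (a) bounds the difference in PAPE between the learned list and every rule in the class. Evaluating this bound requires the distribution of the score but no further outcomes. Taking $h=\sqrt\lambda$ gives the usual root-$n$ guarantee at all budgets. By part (c), the shortfall exceeds $r\kappa^{-1/3}\lambda^{2/3}$ on at most a fraction $Cr^{-3/2}$ of the budgets.

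## 5 Concluding Remarks

The prescriptive effect curve was introduced to report the performance of a priority list. We have shown that its shape also determines how well a list can be learned, with or without a correct model. Under diminishing returns, an experiment of size $d/\varepsilon^{3/2}$, up to constants, suffices for AUPEC regret $\varepsilon$. Selecting rules from the class can require a size of order $d/\varepsilon^2$.

The results have several limitations. Our lists depend on the covariates only through finitely many rules in $\Pi$, but they do not belong to $\Pi$. When membership is a legal or practical requirement, Theorem 3 quantifies its cost. The lower bounds concern a least favorable class, and particular classes can be easier. Algorithm 1 keeps $n^{O(d)}$ weights, and we have not optimized its constants or studied it numerically. Finally, we do not know whether the logarithm in Theorem 4 can be removed when $P_X$ is unknown.

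## A Supplementary Appendix

### A.1 Properties of the Complexity

Since $\delta_U([0,1])\le2$, the definitions give, for $\lambda\le1$ and $K\ge1$,

$$(\lambda/4)^{1/3}\le m_U(p)\le1,\qquad \Omega_\lambda(U)\le\Omega_{K\lambda}(U)\le K^{2/3}\Omega_\lambda(U). \tag{A1}$$

Call an interval $J$ *flat* for $U$ if $\delta_U(J)\le\sqrt{\lambda/|J|}$, or equivalently if $m_U(J)=|J|$. Let $\Sigma_\lambda(U)$ be the supremum of $\sum_k\sqrt\lambda\,|J_k|^{3/2}$ over finite families of flat intervals with disjoint interiors.

**Lemma A1 (Packing).** $\Sigma_\lambda(U)\le\Omega_\lambda(U)\le C\,\Sigma_\lambda(U)$.

**Proof.** The first inequality holds because $m_U(p)\ge|J|$ on a flat interval $J$.

For the second, let $\bar m(p)$ be the supremum of the lengths of flat intervals containing $p$. Given any interval $J$, put $m=m_U(J)$ and divide $J$ into $\lceil2|J|/m\rceil$ equal pieces. Their common length lies in $[m/3,m/2]$. Their drops in slope sum to at most $\delta_U(J)$, so at least half of them have average curvature at most $2\kappa_U(J)$. These pieces are flat, since $4\kappa_U(J)^2(m/2)^3\le\lambda$. Thus, $\bar m\ge m_U(J)/3$ on at least half of $J$.

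The Hardy–Littlewood maximal inequality now gives $|\{m_U>y\}|\le C|\{\bar m>y/3\}|$ for every $y>0$. Hence $\Omega_\lambda(U)\le C\int\sqrt{\lambda\bar m}$.

By the Vitali covering lemma, there are countably many disjoint flat intervals $J_k$ such that every flat $J$ meets some $J_k$ with $|J|\le2|J_k|$. Such a $J$ lies in the concentric enlargement $5J_k$. Therefore $\sqrt{\bar m}\le\sum_k\sqrt{2|J_k|}\,\mathbf 1_{5J_k}$, and integration completes the proof. $\square$

The next lemma formalizes the intuition given after Theorem 1. A curve can be much more complex than the frontier only if it is far from the frontier.

**Lemma A2 (Comparison).** *Let $Q$ and $U$ be curves and let $K\ge1$. Suppose that $|H(p)-H(p')|\le K\sqrt{\lambda|p-p'|}$ for all $p,p'$. Then*

$$\Omega_\lambda(Q)\le C\Big\{K^{1/3}\,\Omega_\lambda(U)+\frac1K\int_0^1|U-Q-H|\Big\}.$$

**Proof.** Let $J$ be flat for $Q$, with length $5\ell$ and middle fifth $J'$. For a function $\varphi$, let $\varphi_i$ be its average over the $i$th fifth of $J$, and put $\mathcal L\varphi=(\varphi_2-\varphi_1)-(\varphi_5-\varphi_4)$. Concavity gives

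$$\mathcal LU\ge\ell\,\delta_U(J'),\qquad \mathcal LQ\le\ell\,\delta_Q(J)\le\sqrt{\lambda\ell}.$$

We also have $|\mathcal LH|\le2K\sqrt{\lambda\ell}$ and $|\mathcal L\varphi|\le\ell^{-1}\int_J|\varphi|$.

If $\int_J|U-Q-H|\le K\sqrt\lambda\,\ell^{3/2}$, it follows that $\delta_U(J')\le4K\sqrt{\lambda/\ell}$. In that case, $m_U\ge(4K)^{-2/3}\ell$ on $J'$. Whether or not this condition holds, we therefore have

$$\sqrt\lambda\,\ell^{3/2}\le(4K)^{1/3}\int_J\sqrt{\lambda m_U}+\frac1K\int_J|U-Q-H|.$$

Sum over flat intervals with disjoint interiors and apply Lemma A1. $\square$

**Lemma A3 (Averaging).** *If $U$ is a random curve with finitely many values, then $\Omega_\lambda(\mathbb EU)\le3\,\mathbb E\,\Omega_\lambda(U)$.*

**Proof.** We have $\kappa_U(J)\ge0$ and $\mathbb E\kappa_U(J)=\kappa_{\mathbb EU}(J)$. By Markov's inequality, $m_U(J)\ge2^{-2/3}m_{\mathbb EU}(J)$ with probability at least $1/2$. Thus $\sqrt{m_{\mathbb EU}(J)}\le3\,\mathbb E\sqrt{m_U(p)}$ whenever $p\in J$. Take the supremum over $J$ and integrate. $\square$

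We apply these lemmas to the *predicted curve* of a score, $Q(p)=\mathbb E(g_pS)$. The cutoff is $q_p=Q'(p+)$, and $S=q_\rho$ almost surely. For a rule $f$ with values in $[0,1]$, define

$$e_p(f)=\mathbb E\big(|f-g_p|\,|S-q_p|\big)=\mathbb E\{(g_p-f)(S-q_p)\}.$$

This is nonnegative and affine in $f$, and

$$\mathbb E(fS)=Q(p)-e_p(f)\qquad\text{whenever }\mathbb Ef=p. \tag{A2}$$

Moreover, with $m=m_Q(p)$,

$$|S-q_p|\ge|\rho-p|\sqrt{\lambda/m^3}\qquad\text{whenever }|\rho-p|>m. \tag{A3}$$

Indeed, the interval $J$ between $p$ and $\rho$ has $m_Q(J)\le m<|J|$. This forces $\kappa_Q(J)\ge\sqrt{\lambda/m^3}$, and $|S-q_p|\ge\delta_Q(J)$.

### A.2 Proof of Theorem 1

We first bound the sampling error near a given list. We then bound the Bayes regret under every prior, and conclude with the minimax theorem.

#### A.2.1 Sampling Error near a List

Let $\Pi$ be finite. Fix a score $S$ that is a function of $X$, and a budget $p\in(0,1)$. Take $N\ge d$ fresh observations as in (1), each with its own lottery number, and put $\lambda=d/N$. For $f\in\bar\Pi$, let $\zeta(f)$ be the sample mean of $(f-g_p)\psi$ minus its expectation.

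We use the following standard bound. For a set $G$ of covariates and lottery numbers, define $\zeta_G(f)$ in the same way from $(f-g_p)\mathbf 1_G\psi$. For $v>0$, let

$$Z_G(v)=\max\{|\zeta_G(f)|:f\in\Pi,\ \mathbb E(|f-g_p|\mathbf 1_G)\le v\},$$

where an empty maximum is zero. Then, with $L=\log\{e+\Pr(G)/v\}$,

$$\mathbb E\,Z_G(v)^2\le C(\lambda vL+\lambda^2L^2). \tag{A4}$$

To see this, note that by Haussler (1995) these functions have uniform $L^2$ covering numbers at most $(C/\varepsilon)^{2d}$ relative to the envelope $\mathbf 1_G$. Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) then gives $\mathbb EZ_G(v)\le C(\sqrt{\lambda vL}+\lambda L)$. The variance of $Z_G(v)$ is at most $C\{v+\mathbb EZ_G(v)\}/N$ (Boucheron, Lugosi and Massart, 2013, Chapter 11).

**Lemma A4 (Localized Sampling Error).** *The variable $Z=\sup_{f\in\bar\Pi}\{|\zeta(f)|-e_p(f)/8\}$ satisfies $\mathbb EZ\le C\sqrt{\lambda\,m_Q(p)}$.*

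**Proof.** By convexity, it suffices to consider $f\in\Pi$. Put $m=m_Q(p)$ and divide the population into the bands

$$G_0=\{|\rho-p|\le2m\},\qquad G_k=\{2^km<|\rho-p|\le2^{k+1}m\},\quad k\ge1.$$

Both $\zeta(f)$ and $e_p(f)$ are sums over bands, so we bound the contribution of each band separately. Since $\lambda\le2m$ by (A1), the expected contribution of $G_0$ is at most $\mathbb EZ_{G_0}(4m)\le C\sqrt{\lambda m}$.

Consider a band $G_k$ with $k\ge1$ and positive probability. Put $v_i=2^i4^{-k}m$ for $0\le i\le3k+1$, so that $\Pr(G_k)\le v_{3k+1}$. By (A3), $|S-q_p|\ge h:=\sqrt{\lambda/v_0}$ on $G_k$. This implies $h\le2$, and so $\lambda\le4v_0$. Writing $Z_i=Z_{G_k}(v_i)$, we obtain $\mathbb EZ_i^2\le Ck^2\lambda v_i$ from (A4).

If $\mathbb E(|f-g_p|\mathbf 1_{G_k})\le v_0$, the band contributes at most $Z_0$. If this quantity lies in $(v_{i-1},v_i]$, the band contributes at most

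$$Z_i-hv_i/16\le4Z_i^2/(hv_i).$$

Summing these bounds over $i$, the expected contribution of $G_k$ is at most

$$Ck\sqrt{\lambda v_0}+Ck^3\lambda/h\le Ck^32^{-k}\sqrt{\lambda m}.$$

This is summable over $k$. $\square$

#### A.2.2 The Bayes Regret

**Lemma A5 (Ranking by the Posterior Mean).** *Let $\mathcal X$ be finite, fix $P_X$, and draw $\tau$ from any finitely supported prior on $[-1,1]^{\mathcal X}$. There is an algorithm based on the observations (1) with $\mathbb ER(\hat S)\le C_0\,\mathbb E\,\Omega_{d/n}(U)$, where both expectations include the prior and $C_0$ is universal.*

**Proof.** Divide the data into batches of sizes $2^{j-1}d$ for $j=1,\ldots,j^*$, with $j^*$ as large as possible. Put $\lambda_j=2^{1-j}$, so that $\lambda_{j^*}\le8d/n$. Let $\mathcal F_j$ be generated by the first $j$ batches and their lottery numbers.

Let $S_j=\mathbb E(\tau\mid\mathcal F_j)$ be the posterior mean, and attach the index $j$ to the corresponding $g_p$, $Q$ and $e_p$. The algorithm outputs $S_{j^*}$. We write $\langle a,b\rangle$ for the mean of $ab$ over a new unit, holding $\tau$ and the data fixed.

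*Step 1: decomposition.* Let $f_p\in\bar\Pi$ attain $U(p)$. It depends on $\tau$ and can be chosen piecewise linear in $p$. Define

$$\bar U_j=\mathbb E(U\mid\mathcal F_j),\qquad \chi_j(p)=\mathbb E\{\langle f_p,\tau-S_j\rangle\mid\mathcal F_j\}.$$

By (A2),

$$\bar U_j(p)-Q_j(p)=\chi_j(p)-\mathbb E\{e_{j,p}(f_p)\mid\mathcal F_j\}.$$

Put $A_j=\mathbb E\int|\chi_j(p)|\,dp$ and $B_j=\mathbb E\int e_{j,p}(f_p)\,dp$. Since $\mathbb E\langle g_{j,p},\tau\rangle=\mathbb EQ_j(p)$, the Bayes regret of $S_j$ is $R_j=\mathbb E\int(\bar U_j-Q_j)$. Therefore,

$$R_j\le A_j-B_j,\qquad \mathbb E\int|\bar U_j-Q_j|\le A_j+B_j. \tag{A5}$$

The sequence $R_j$ is nonincreasing, because $\mathbb EQ_{j+1}(p)\ge\mathbb E\langle g_{j,p},S_{j+1}\rangle=\mathbb EQ_j(p)$. If $R_{j^*}\le0$, there is nothing to prove. Otherwise every $R_j$ is positive, and (A5) gives

$$B_j\le A_j\qquad\text{for all }j\le j^*. \tag{A6}$$

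*Step 2: the effect of one batch.* Fix $p$. Conditional on $\tau$ and $\mathcal F_j$, apply Lemma A4 to the score $S_j$ and batch $j+1$, obtaining $\zeta$ and $Z$. For each fixed $f$, put $\bar\zeta(f)=\mathbb E\{\zeta(f)\mid\mathcal F_{j+1}\}$. The sample mean in $\zeta(f)$ is $\mathcal F_{j+1}$-measurable, so

$$\langle f-g_{j,p},\tau-S_{j+1}\rangle=\bar\zeta(f)-\zeta(f).$$

The function $e_{j,p}(\cdot)$ is $\mathcal F_j$-measurable. Hence Jensen's inequality gives $|\bar\zeta(f)|\le e_{j,p}(f)/8+\mathbb E(Z\mid\mathcal F_{j+1})$. This holds simultaneously for the finitely many $f\in\Pi$, and by convexity on all of $\bar\Pi$. We may therefore substitute the random rule $f_p$ to obtain

$$|\langle f_p-g_{j,p},\tau-S_{j+1}\rangle|\le\tfrac14e_{j,p}(f_p)+Z+\mathbb E(Z\mid\mathcal F_{j+1}).$$

The term $\langle g_{j,p},\tau-S_{j+1}\rangle$ has mean zero given $\mathcal F_{j+1}$. The inner product on the left thus has conditional mean $\chi_{j+1}(p)$. Taking expectations and integrating over $p$ yields

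$$A_{j+1}\le\tfrac14B_j+C_1\,\mathbb E\,\Omega_{\lambda_{j+1}}(Q_j). \tag{A7}$$

*Step 3: contraction.* Apply Lemma A2 to $Q_j$ and $\bar U_j$, with $H=0$ and a sufficiently large universal $K$. Then apply Lemma A3 conditionally on $\mathcal F_j$, and use (A5). This gives

$$C_1\,\mathbb E\,\Omega_{\lambda_{j+1}}(Q_j)\le C\,\mathbb E\,\Omega_{\lambda_{j+1}}(U)+\tfrac18(A_j+B_j).$$

Combining this with (A6) and (A7), we obtain

$$A_{j+1}\le\tfrac12A_j+C\,\mathbb E\,\Omega_{\lambda_{j+1}}(U).$$

We have $A_0\le2$, and $\Omega_{\lambda_j}\le2^{2(j^*-j)/3}\Omega_{\lambda_{j^*}}$ by (A1). Iterating,

$$R_{j^*}\le A_{j^*}\le\lambda_{j^*}+C\sum_{i\ge0}2^{-i/3}\,\mathbb E\,\Omega_{\lambda_{j^*}}(U)\le C_0\,\mathbb E\,\Omega_{d/n}(U).\qquad\square$$

#### A.2.3 From Priors to All Populations

Suppose first that $\mathcal X$ is finite. A randomized algorithm assigns to each of finitely many data sets a distribution over the finitely many weak orderings of $\mathcal X$. These algorithms form a compact convex set. For each $\tau$, the quantity $\mathbb E_\tau R(\hat S)-C_0\Omega_{d/n}(U)$ is affine in the algorithm.

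By Lemma A5 and von Neumann's minimax theorem, for any finite set of values of $\tau$, some algorithm makes all these quantities nonpositive. By compactness, one algorithm does so for every $\tau$.

For general $\mathcal X$, put $\lambda=d/n$. Choose a finite $\lambda$-net $\Pi'\subset\Pi$ in $L^1(P_X)$ that contains the constants. Its frontier $\tilde U$ is 1-Lipschitz, so $\tilde U\le U\le\tilde U+2\lambda$.

Replace $X$ by its cell in the partition generated by $\Pi'$, and replace $\tau$ by its cell averages. This preserves (1), the frontier $\tilde U$, and the gain of every ordering of the cells. The finite case, Lemma A2 with $K=1$, and (A1) now give

$$\mathbb ER(\hat S)\le2\lambda+C_0\,\Omega_\lambda(\tilde U)\le C\{\Omega_\lambda(U)+\lambda\}\le C\,\Omega_\lambda(U).\qquad\square$$

### A.3 Proofs of Theorem 2 and Corollary 1

Let $\lambda=d/n\le1/4$ and $d'=\lfloor d/2\rfloor$. Let $X=(u,j,b)$ be uniform on $(0,1]\times\{1,\ldots,d'\}\times\{-1,1\}$. Let $\Pi_d$ consist of the rules $\mathbf 1\{u\le t_{jb}\}$, with a separate threshold in each of the $2d'$ groups. Its VC dimension is $2d'\le d$. Given a CATE with $|\tau|\le3/4$, let $Y(1)$ and $Y(0)$ be Bernoulli with means $(1+\tau)/2$ and $(1-\tau)/2$.

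We use the following form of Assouad's argument. Suppose that $\tau$ depends on independent uniform signs. Suppose also that flipping a given sign changes $\tau$ by at most $\sqrt{\lambda/\ell}$, and only on a set of probability $\ell/d'$. The Kullback–Leibler divergence between the two experiments is then at most

$$n\cdot\frac{\ell}{d'}\cdot\frac{\lambda}{4\ell}\cdot\frac{64}{7}\le7.$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2),

$$\text{every guess of that sign is wrong with probability at least }c_0=e^{-7}/4. \tag{A8}$$

**Lemma A6 (Hard Populations with a Given Frontier).** *Let $V$ be a curve with slopes in $[-3/4,3/4]$, and let $I_1,I_2,\ldots$ be finitely many flat intervals for $V$ with disjoint interiors. Suppose that the slope drops by $2\gamma_k\ge\frac1{12}\sqrt{\lambda/|I_k|}$ on the middle quarter of $I_k$. Then every algorithm has expected regret at least $c\sum_k\sqrt\lambda\,|I_k|^{3/2}$ in some correctly specified population with frontier $V$.*

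**Proof.** Draw independent uniform signs $\sigma_{jk}$. Let $a_k$ be the left endpoint of $I_k$. For $u=a_k+z|I_k|$ with $0<z\le1$, put

$$t=\begin{cases}a_k+z|I_k|/2,& b=\sigma_{jk},\\ a_k+(1+z)|I_k|/2,& b\ne\sigma_{jk}.\end{cases}$$

Put $t=u$ elsewhere, and set $\tau=V'(t)$. The variable $t$ is uniform and increases with $u$ in each group. Thus $\mathbf 1\{t\le p\}$ belongs to $\Pi_d$ and is optimal among all rules at budget $p$. The frontier is $V$, and the shortfall of any rule is nonnegative. Because $I_k$ is flat, (A8) applies to every $\sigma_{jk}$.

Let $\theta_k$ be the midpoint of the range of slopes on the middle quarter of $I_k$. It is a supergradient of $V$ at some point $p_k$ of that quarter, so $V(p_k)-\theta_kp_k=\mathbb E(\tau-\theta_k)_+$. Hence any rule $g$ with $\mathbb Eg=p\in I_k$ satisfies

$$V(p)-\mathbb E(g\tau)\ge\mathbb E\big\{|g-\mathbf 1(\tau>\theta_k)|\,|\tau-\theta_k|\big\}-\delta_V(I_k)\,|p-p_k|.$$

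For $1/4<z<3/4$, the difference $\tau-\theta_k$ has sign $b\sigma_{jk}$ and magnitude at least $\gamma_k$. By (A8), the first term on the right averages at least $c_0\gamma_k|I_k|/2$ over the signs and the data.

Since $\delta_V(I_k)\le24\gamma_k$, the average shortfall is at least $c_0\gamma_k|I_k|/4$ whenever $|p-p_k|\le c_0|I_k|/96$. Integrate over these budgets and sum over $k$. The argument does not require the rules to be nested. $\square$

**Proof of Theorem 2.** For $I=[a,b]$, let $\Delta(I)=2U_0(\frac{a+b}2)-U_0(a)-U_0(b)$. Choose flat intervals $J$ with disjoint interiors such that $\sum\sqrt\lambda\,|J|^{3/2}\ge\Sigma_\lambda(U_0)/2$. Each satisfies $\Delta(J)\le\frac12\sqrt{\lambda|J|}$.

If $\Delta([0,1])\le\frac12\sqrt\lambda$, take the single interval $I_1=[0,1]$. Otherwise, by continuity, each $J$ can be enlarged to an interval $I$ with $\Delta(I)=\frac12\sqrt{\lambda|I|}$. Select disjoint intervals $I_k$ from these greedily, longest first. Every $J$ then lies in some $3I_k$ with $|J|\le|I_k|$. In both cases,

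$$\sum_k\sqrt\lambda\,|I_k|^{3/2}\ge\Sigma_\lambda(U_0)/6\ge c\,\Omega_\lambda(U_0).$$

Let $V=U_0$ outside the interiors of the $I_k$. On each $I_k$, let $V$ be continuous and linear on both halves, with a drop in slope of $\sqrt{\lambda/|I_k|}$ at the midpoint. In the first case, the slopes of $V$ are $U_0(1)\pm\frac12\sqrt\lambda$. In the second case, $V$ interpolates $U_0$ at the midpoints and is therefore concave. Lemma A6 applies in both cases and gives the lower bound.

It remains to bound $\int|V-U_0|$. Fix $I=I_k$, and let $\varphi$ be a supporting line of $U_0$ at the midpoint minus $U_0$. Then $\varphi$ is convex and nonnegative, vanishes at the midpoint, and has endpoint values summing to $\Delta(I)$.

It follows that $U_0$ is within $L^1$ distance $|I|\Delta(I)/4$ of its two-piece interpolant on $I$. That interpolant is at distance $|I|\{\frac12\sqrt{\lambda|I|}-\Delta(I)\}/4$ from $V$. Therefore,

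$$\int_I|V-U_0|\le\sqrt\lambda\,(|I|/4)^{3/2}.$$

The convexity of $\varphi$ also shows that the slope of $U_0$ drops by at most $8\Delta(I)/(3|I|)$ on the middle quarter of $I$. This quarter is therefore flat for $U_0$. Summing over $k$ gives $\int|V-U_0|\le\Sigma_\lambda(U_0)\le\Omega_\lambda(U_0)$. $\square$

**Proof of Corollary 1.** In part (a), Lemma A2 gives $\Omega_\lambda(U)\le C\Omega_\lambda(U_0)$ throughout the neighborhood. The claim then follows from Theorems 1 and 2.

In part (b), the upper bound follows from Theorem 1 and (4). For the lower bound, we may assume $\kappa\ge\sqrt\lambda$, because the set of curves grows as $\kappa$ decreases. Take $V(p)=\kappa p(1-p)/2$ and divide $[0,1]$ into $K=\lceil(\kappa^2/\lambda)^{1/3}\rceil$ equal intervals. Since $\sqrt{\lambda K/8}\le\kappa/K\le\sqrt{\lambda K}$, Lemma A6 applies. It gives the lower bound $c\sqrt{\lambda/K}\ge c\,\kappa^{-1/3}\lambda^{2/3}$. $\square$

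### A.4 Proof of Theorem 3

Use the covariates and outcomes of Appendix A.3. Put

$$w(t)=t(1-t)/2,\qquad F(t)=\min\{w(t),w(3/8)\},\qquad \varepsilon=\sqrt\lambda/8.$$

For $t\in[0,1]$ and $\sigma\in\{-1,1\}^{d'}$, define

$$f_{t,\sigma}=\mathbf 1\{u\le t+b\sigma_jw(t)\},\qquad \tau_\sigma=F'(u)+\varepsilon b\sigma_j.$$

Let $\Pi=\{f_{t,\sigma}\}$. This is a subclass of $\Pi_d$ that contains the constants. The bound (A8) applies to each $\sigma_j$, with $\ell=1$.

Let $\eta(\sigma',\sigma)$ be the fraction of coordinates in which two sign vectors differ. Direct integration gives $\mathbb Ef_{t,\sigma'}=t$ and

$$\mathbb E(f_{t,\sigma'}\tau_\sigma)=U(t)-2\varepsilon w(t)\,\eta(\sigma',\sigma), \tag{A9}$$

where $U(t)=\frac12\{F(t+w(t))+F(t-w(t))\}+\varepsilon w(t)$.

We check that $U$ is $(1/10)$-concave. On $[0,1/2]$, we have $t-w(t)\le3/8$, so $U-\varepsilon w$ is the minimum of

$$w(t)-\tfrac12w(t)^2\qquad\text{and}\qquad\tfrac12\{w(3/8)+w(t-w(t))\}.$$

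The first function has second derivative at most $-7/8$. The second attains the minimum only if $t+w(t)\ge3/8$, which requires $t>1/4$. For $t\ge1/4$, its second derivative is

$$\tfrac12\big\{\tfrac12-\tfrac12(t+t^2)-(t+\tfrac12)^2\big\}\le-\tfrac7{64}.$$

Thus $U$ is $(1/10)$-concave on $[0,1/2]$. It is symmetric about $1/2$ and has a positive left derivative there, so it is $(1/10)$-concave on $[0,1]$. By (A9) and Jensen's inequality, $U$ is the frontier for every $\sigma$.

For part (a), note that $f_{1/2,\sigma}=\mathbf 1\{\tau_\sigma>0\}$ almost everywhere. The shortfall of any rule $g$ at budget $1/2$ is therefore $\mathbb E(|g-f_{1/2,\sigma}|\,|\tau_\sigma|)$. For $3/8<u<5/8$, we have $\tau_\sigma=\varepsilon b\sigma_j$. By (A8), the average shortfall is at least $c_0\varepsilon/4$.

For part (b), a rule in $\bar\Pi$ with budget $p$ corresponds to a random pair $(t,\sigma')$ in which $t$ has mean $p$. By (A9) and $(1/10)$-concavity, its shortfall is at least the mean of

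$$(t-p)^2/20+2\varepsilon w(t)\,\eta(\sigma',\sigma).$$

For $p\in[1/3,2/3]$, either $|t-p|>1/6$ or $w(t)\ge5/72$. In both cases, this expression is at least $c\varepsilon\,\eta(\sigma',\sigma)$. By (A8), its average over the signs and the data is at least $c\varepsilon$. The shortfall is nonnegative at all other budgets, so integration completes the proof. $\square$

### A.5 Proof of Theorem 4

**The bias of the score.** In each of the three cases of Step 3, for all $x$ and $y\in[-1,1]$,

$$\mathbb E_{s\sim\pi_t(x)}\{\Phi(x,s)(y-s)\}\le\frac1n\sum_a\omega_a.$$

In the first two cases, the left side is nonpositive. In the third, $\Phi$ has mean zero and $s$ varies by only $1/n$. The expected total weight therefore grows by a factor of at most $1+1/n$ per round. Conditional on $\Pi_0$, its final value has mean at most $e|\mathcal A|$.

Fix $a$ and let $\xi_t=a(X_t,s_t)(\psi_t-s_t)\in[-1/2,1/2]$. Let $\mu_t$ and $\nu_t$ be the conditional means of $\xi_t$ and $\xi_t^2$ given the past. Since $(1+\xi_t)^{-1}\le1-\xi_t+2\xi_t^2$, the final weight satisfies

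$$\mathbb E\Big[\omega_a^{-1}\exp\Big\{\sum_t(\mu_t-2\nu_t)\Big\}\Big]\le1.$$

Apply Markov's inequality to the total weight and to each of these variables. Sauer's lemma gives $\log|\mathcal A|\le Cd\log n$. Thus, with probability at least $1-\alpha/2$, we have $M^{-1}\sum_t(\mu_t-2\nu_t)\le C\lambda$ for all $a$.

Averages over $t$ are population means under the output score. For $\phi=f(X)-\mathbf 1(S\in I)$ with $f\in\Pi_0$, and every positive $h$ with $4h\in\mathcal G$, we obtain

$$|\mathbb E\{\phi\,(\tau-S)\}|\le8h\,\mathbb E|\phi|+C\lambda/h.$$

Optimizing over $h$ gives

$$|\mathbb E\{\phi\,(\tau-S)\}|\le C\big(\sqrt{\lambda\,\mathbb E|\phi|}+\lambda\big). \tag{A10}$$

With probability at least $1-\alpha/2$, every rule in $\Pi$ is within $L^1(P_X)$ distance $C\lambda$ of a rule in $\Pi_0$. This is the $\varepsilon$-net theorem (Blumer et al., 1989), applied to the symmetric differences of rules. Hence (A10) extends to $f\in\Pi$.

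Given the tie-breaking lottery number, $g_p$ and $g_{p'}-g_p$ with $p<p'$ are indicators of intervals of scores. By Jensen's inequality, (A10) therefore holds for $\phi=f-g_p$ with $f\in\bar\Pi$, and for $\phi=g_{p'}-g_p$.

Put $H=W-Q$, where $Q$ is the predicted curve. The second choice of $\phi$, together with the trivial bound $2|p-p'|$ when $|p-p'|\le\lambda$, gives

$$|H(p)-H(p')|\le C\sqrt{\lambda|p-p'|}. \tag{A11}$$

The rest of the proof is deterministic. Write $D=U-W$.

**Part (a).** Let $f\in\bar\Pi$ have $\mathbb Ef=p$, and let $0<h\le2$. By (A2) and (A10),

$$\mathbb E\{(f-g_p)\tau\}=\mathbb E\{(f-g_p)(\tau-S)\}-e_p(f)\le\frac{C\lambda}h+\mathbb E\big\{|f-g_p|\,(h-|S-q_p|)\big\}.$$

The last expectation is at most $h\Pr(|S-q_p|<h)$. Take the supremum over $f$.

**Part (b).** Put $m=m_Q(p)$ and take $h=\sqrt{\lambda/m}\le\sqrt2$ in part (a). By (A3), $\Pr(|S-q_p|<h)\le2m$. Thus $D(p)\le C\sqrt{\lambda m_Q(p)}$, and so $\int D_+\le C\Omega_\lambda(Q)$.

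By (A11), Lemma A2 applies with a sufficiently large universal $K$. It gives $\int D_+\le C\Omega_\lambda(U)+\frac12\int|D|$. Therefore,

$$R(S)=2\int D_+-\int|D|\le C\,\Omega_\lambda(U).$$

**Part (c).** For a cutoff $q$, define

$$r(q)=\max\{r\in(0,2]:\ r^2\Pr(|S-q|<r)\le\lambda\}.$$

This function is 1-Lipschitz, and part (a) gives $D(p)\le C_2\lambda/r(q_p)$.

Fix a dyadic $r\le1$, and consider the budgets with $D(p)>0$ and $r\le r(q_p)<2r$. Divide the score axis into cells of length $r/2$. The cutoff of each such budget has $\Pr(|S-q_p|<2r)>\lambda/(4r^2)$. Windows of this kind from different cells have bounded overlap, so these cutoffs occupy at most $Cr^2/\lambda$ cells.

Let $p<p'$ be two such budgets with cutoffs in the same cell. Put $\ell=p'-p$ and $\bar p=(p+p')/2$. Then $\ell\le\Pr(|S-q_p|<r)\le\lambda/r^2$. Also $r(q_{\bar p})\ge r/2$, so $D(\bar p)\le C\lambda/r$. Using $U=D+Q+H$, the positivity of $D(p)$ and $D(p')$, and (A11), we obtain

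$$\frac{\kappa\ell^2}4\le2U(\bar p)-U(p)-U(p')\le2D(\bar p)+\frac{\ell r}4+C\sqrt{\lambda\ell}\le\frac{C\lambda}r.$$

Each cell therefore accounts for budgets of measure at most $C\sqrt{\lambda/(\kappa r)}$. Over all cells, the measure is at most $Cr^{3/2}/\sqrt{\lambda\kappa}$.

If $y\ge C_2\lambda$, then $D(p)>y$ implies $r(q_p)<C_2\lambda/y\le1$. Summing over dyadic $r$ below this value gives the bound $C\lambda\kappa^{-1/2}y^{-3/2}$. If $y<C_2\lambda$, the same bound exceeds one for a large enough $C$, because $\kappa\le2$ and $\lambda\le1$. Integrating $\min\{1,\,C\lambda\kappa^{-1/2}y^{-3/2}\}$ over $y>0$ gives the final claim. $\square$
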